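\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tikz}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Rav}{\overline{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\title{Nearly Tight Query Bounds for the Total Effective Resistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total effective resistance, or Kirchhoff index, of a connected graph $G$ is $R_{tot}(G)=\sum_{u<v}R_G(u,v)$. Cai, Chen and Peng (ESA 2023) proved two lower bounds for approximating it in the adjacency list model: a ratio below $2$ needs $\Omega(n)$ queries at degree $2$, and a ratio $\ell=o(n)$ needs $\Omega(m/\ell)$ queries for a suitable number $m$ of edges.

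We determine how far these bounds can be raised. Consider connected simple unweighted graphs with $n$ vertices, at most $m$ edges and degree at most $d$, where $3\le d<n$ and $3n/2\le m\le nd/2$, and any ratio $\ell$ between $1$ and a small constant times $m$.
\begin{enumerate}
\item Up to a factor $O(\log^2 n)$, the randomized query complexity of $\ell$-approximation is
\[
\frac m\ell+\min\Big\{m,\ \frac{m\sqrt n}{\ell},\ \frac{m^2}{\ell^2},\ \frac{n^2d}{\ell^2},\ \frac{n^{5/3}m^{2/3}}{\ell^2},\ \frac{n^2m}{\ell^3}\Big\}.
\]
The lower bound loses only a constant. In particular, at every density, even a $\sqrt n$-approximation needs $\Omega(m)$ queries, while $o(m)$ queries give any ratio $\omega(\sqrt n\log^2n)$.
\item For $m=O(n)$, and so for every constant degree bound $d\ge3$, the complexity is $\Theta(\min\{n,n^2/\ell^2\})$.
\end{enumerate}
The algorithms assume no expansion. They rest on the fact that a graph with a large effective resistance has many vertices at which a part of this resistance can be certified locally.
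\end{abstract}

\section{Introduction}\label{sec:intro}
Regard each edge of a connected graph $G$ as a unit resistor, and let $R_G(s,t)$ be the effective resistance between $s$ and $t$. The \emph{total effective resistance}
\[
R_{tot}(G)=\sum_{u<v}R_G(u,v)=n\sum_{i>1}\frac1{\lambda_i(L_G)},
\]
where $L_G$ is the Laplacian, is a standard measure of how well a network is connected \cite{KR93,GBS08,LZ18}. It can be approximated within $1+\epsilon$ in nearly linear time \cite{SS11}. On expanders, the local algorithms of \cite{AKP19,PLYG21,LS23} estimate resistances after seeing only a small part of the graph.

Cai, Chen and Peng \cite{CCP23} studied what local algorithms can do without expansion. For $R_{tot}$ they showed that a ratio below $2$ needs $\Omega(n)$ queries on graphs of degree $2$. They also showed that for every $\ell=o(n)$ there is an $m$ for which ratio $\ell$ needs $\Omega(m/\ell)$ queries. The second bound uses graphs of degree at least $\ell$.

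These results leave a wide range open. On graphs of degree $3$, the value of $R_{tot}$ lies between $\Omega(n^2)$ and $O(n^3)$, so the best ratio achievable with $o(n)$ queries could be anything from $2$ to about $n$. On denser graphs, the bound $\Omega(m/\ell)$ leaves room for an algorithm with $o(m)$ queries and, say, a logarithmic ratio.

In this paper we find the whole trade-off between ratio and queries, up to logarithmic factors. Let $\cG(n,m,d)$ be the class of connected simple unweighted graphs on the vertex set $[n]$ with at most $m$ edges and maximum degree at most $d$. We always assume
\[
3\le d\le n-1\qquad\text{and}\qquad 3n/2\le m\le nd/2 .
\]
The choice $d=n-1$ puts no restriction on the degrees. Algorithms know $n$, $m$ and $d$, and access the graph in the adjacency list model. As in \cite{CCP23}, an \emph{$\ell$-approximation} of $b$ is a number in $[b/\ell,b]$. Define
\begin{equation}\label{eq:Q}
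F(\ell)=\min\Big\{m,\ \frac{m\sqrt n}{\ell},\ \frac{m^2}{\ell^2},\ \frac{n^2d}{\ell^2},\ \frac{n^{5/3}m^{2/3}}{\ell^2},\ \frac{n^2m}{\ell^3}\Big\},
\qquad Q(\ell)=\frac m\ell+F(\ell).
\end{equation}

\vspace{.1in}
\noindent\textbf{Lower bounds.} Our first result holds for all densities and degree bounds in the above range.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that for all sufficiently large $n$ and all $1\le \ell\le cm$, any algorithm that outputs an $\ell$-approximation of $R_{tot}(G)$ with probability $0.6$ for every $G\in\cG(n,m,d)$ needs $\Omega(Q(\ell))$ queries.
\end{theorem}

Since $F(\ell)=m$ for $\ell\le\sqrt n$, a $\sqrt n$-approximation takes as many queries as exact computation, up to a constant. A connected graph of degree at most $2$ is a path or a cycle, and there ratio $2$ needs no queries. So the barrier for sublinear algorithms jumps from $2$ to $\sqrt n$ between degrees $2$ and $3$. For $\ell\le n$, the theorem exceeds the bound $m/\ell$ of \cite{CCP23} by a factor $\Omega(\min\{\ell,n/\ell\})$.

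\vspace{.1in}
\noindent\textbf{Matching algorithms.} Theorem~\ref{thm:lower} cannot be improved by more than a polylogarithmic factor at any value of the parameters.

\begin{theorem}\label{thm:upper}
For $1\le\ell\le m$ there is an algorithm that makes $O(Q(\ell)\log^2n)$ queries and, for every $G\in\cG(n,m,d)$, outputs an $\ell$-approximation of $R_{tot}(G)$ with probability $0.9$. If $\ell\ge C\sqrt n$ for a suitable constant $C$, a variant with the same guarantee runs in time $O\big((m/\ell+n^2d/\ell^2)\log n\big)$.
\end{theorem}

The first statement counts queries only. When $m=\Theta(nd)$, formula \eqref{eq:Q} simplifies to $\Theta(m/\ell+\min\{m,mn/\ell^2\})$, so in that case the running time of the variant is also optimal up to $O(\log n)$. Without a degree bound there are five regimes, and the middle one changes at $m=n^{5/4}$; see Table~\ref{tab:regimes}.

\begin{table}[ht]
\centering\small
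\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c||c|c}
\multicolumn{2}{c||}{$m\le n^{5/4}$}&\multicolumn{2}{c}{$m\ge n^{5/4}$}\\
range of $\ell$&order of $Q(\ell)$&range of $\ell$&order of $Q(\ell)$\\\hline
$[1,\sqrt n]$&$m$&$[1,\sqrt n]$&$m$\\
$[\sqrt n,\,m/\sqrt n]$&$m\sqrt n/\ell$&$[\sqrt n,\,n^{7/6}m^{-1/3}]$&$m\sqrt n/\ell$\\
$[m/\sqrt n,\,n^2/m]$&$m^2/\ell^2$&$[n^{7/6}m^{-1/3},\,(nm)^{1/3}]$&$n^{5/3}m^{2/3}/\ell^2$\\
$[n^2/m,\,n]$&$n^2m/\ell^3$&$[(nm)^{1/3},\,n]$&$n^2m/\ell^3$\\
$[n,m]$&$m/\ell$&$[n,m]$&$m/\ell$
\end{tabular}
\caption{The trade-off for graphs with at most $m$ edges and unrestricted degrees.}\label{tab:regimes}
\end{table}

On sparse graphs, a different algorithm removes the logarithmic factors.

\begin{theorem}\label{thm:sparse}
Fix $K\ge3/2$, and let $n$ be large, $m\le Kn$ and $1\le\ell\le cn$. For every degree bound $d$, the query complexity of $\ell$-approximating $R_{tot}$ on $\cG(n,m,d)$ with probability $0.9$ is $\Theta(\min\{n,n^2/\ell^2\})$. The implied constants depend only on $K$.
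\end{theorem}

\noindent\textbf{Truncated effective resistances.} The main tool behind Theorem~\ref{thm:upper} is a local substitute for $R_G(s,t)$. A random walk from $s$ reaches $t$ before returning with probability $1/(d(s)R_G(s,t))$. We also let the walk die with probability $1/q$ whenever it reads a new entry of an adjacency list, and we count death as reaching $t$. The same formula then defines a smaller quantity $g_q(s,t)$ (Definition~\ref{def:trunc}). For one pair it may be far below $R_G(s,t)$. On average, however, the loss is no more than Theorem~\ref{thm:lower} forces. Write $\Rav=2R_{tot}(G)/n^2$ for the average resistance.

\begin{lemma}\label{lem:key}
Let $G\in\cG(n,m,d)$, $\sqrt n\le\ell\le m$ and $q\ge Q(\ell)\log_2 n$. Put $T=n^{-2}\sum_{s,t}\min\{g_q(s,t),n/\ell\}$. Then
\[
\frac15\Big(T+\frac nm\Big)\ \le\ \Rav\ \le\ O(\ell)\cdot\Big(T+\frac nm\Big).
\]
\end{lemma}

\subsection{Related Work}
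The closest work is \cite{CCP23}. We know of no later improvement of its bounds for $R_{tot}$. Work on local algorithms has concentrated on a single pair of vertices under a spectral gap assumption \cite{AKP19,PLYG21,LS23,YLLW25}. Cui, Wei and Yang \cite{CWY26} recently determined the query complexity of that problem, for additive error, up to logarithmic factors. The sublinear algorithms of \cite{CKSV18,BKM22} approximate the whole normalized spectrum, but their additive guarantees do not control $\sum_{i>1}1/\lambda_i$.

From \cite{CCP23} we take the idea of hiding a few degree-preserving edge switches between expanders. Our instances add long paths and a chain of small, dense expanders, and the trade-off comes from balancing their sizes. The indistinguishability step is the block sensitivity argument of Nisan \cite{Nisan91}.

Our algorithms also use several known ideas. Level sets of an electrical potential are a standard way to bound resistances \cite{LP16,AALO18}. A walk that may die at \emph{every} step underlies personalized PageRank \cite{ACL06}. Running many cheap tests and few expensive ones is familiar from sublinear algorithms for connected components \cite{GR02,CRT05}. The exploration rule in Appendix~\ref{sec:sparse} is a form of chip-firing \cite{BLS91}, close to the divisible sandpile \cite{LP09} and to flow diffusion \cite{FWY20}.

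\vspace{.1in}
\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:trunc} proves Lemma~\ref{lem:key}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, with the range $\ell=\Omega(n)$ treated in Appendix~\ref{sec:large}. Theorem~\ref{thm:upper} is proved in Section~\ref{sec:alg} and Theorem~\ref{thm:sparse} in Appendix~\ref{sec:sparse}. Two routine proofs are in Appendix~\ref{sec:supp}.

\section{Preliminaries}\label{sec:prelim}
Logarithms are to base $2$. Implied constants are absolute, except in Appendix~\ref{sec:sparse}.

\vspace{.1in}
\noindent\textbf{Graphs and queries.} For $G=(V,E)$, let $d(v)$ be the degree of $v$ and let $\vol(W)=\sum_{v\in W}d(v)$. An \emph{arc} is an edge with a direction. We write $A_G$ for the adjacency matrix and $\one_v$ for the indicator vector of $v$. The energy of $\phi\in\mathbb R^V$ is $\cE(\phi)=\phi^\top L_G\phi=\sum_{uv\in E}(\phi(u)-\phi(v))^2$.

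In the adjacency list model, a query returns the degree of a given vertex, the $i$-th neighbor of a given vertex (a special symbol if there is none), or a uniformly random vertex. Query complexity is measured in the worst case. For running times, a query, an arithmetic operation and a random draw each cost one step.

\vspace{.1in}
\noindent\textbf{Effective resistances.} We drop the subscript $G$ when it is clear. For a nonempty set $Z\not\ni s$, let $R(s,Z)$ be the resistance from $s$ to $Z$ after $Z$ is contracted to a vertex. The following facts can be found in \cite[Chapter 2]{LP16}.

\begin{lemma}\label{lem:facts}
Let $G$ be connected.
\begin{enumerate}
\item $R(s,t)$ is the least energy (sum of squared edge values) of a unit flow from $s$ to $t$. It is a metric, and is at most the graph distance.
\item $1/R(s,Z)=\min\{\cE(\phi):\phi(s)=1,\ \phi|_Z=0\}$. The potential $h$ of the unit current from $s$ to $Z$, with $h|_Z=0$, satisfies $0\le h\le h(s)=R(s,Z)$, and $h/h(s)$ attains the minimum.
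\item A random walk from $s$ reaches $Z$ before returning to $s$ with probability $1/(d(s)R(s,Z))$.
\item Up to its first return to $s$, the walk traverses each arc $1/d(s)$ times in expectation.
\end{enumerate}
Properties 2 and 3 also hold with edge conductances, weighted energies and weighted degrees.
\end{lemma}

Let $\rho=\max_{s,t}R(s,t)$, and recall that $\Rav=n^{-2}\sum_{s,t}R(s,t)$. Property 3 gives $R(s,t)\ge1/d(s)$ for $s\ne t$. By convexity, every $G\in\cG(n,m,d)$ satisfies
\begin{equation}\label{eq:trivial}
\frac n{4m}\le\Rav\le\rho\le n .
\end{equation}
So ratio $4m$ needs no queries, and the range of $\ell$ in Theorem~\ref{thm:lower} is best possible up to the constant.

\vspace{.1in}
\noindent\textbf{The trade-off function.} The function $F$ is non-increasing, and $F(C\ell)\ge F(\ell)/C^3$ for $C\ge1$. The same holds for $Q$. Both the upper and the lower bound use \eqref{eq:Q} through the next claim, which is checked in Appendix~\ref{sec:supp}. In the hard instances, $p$ will be the length of a path, $k_0$ the number of paths, and $\Gamma$ the volume between two consecutive paths, all up to constants.

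\begin{claim}\label{clm:F}
Let $\sqrt n\le\ell\le n$ and $F=F(\ell)$. Put
\[
p=\frac n\ell,\qquad k_0=\frac{n\max\{n,F\}}{mp^2},\qquad \Gamma=\frac m{k_0}.
\]
Then $F\ge mn/\ell^2$, $\ 1\le k_0\le\min\{n^2/m,\ n/p^2\}$, and $F=\min\{\Gamma,\ p^2d,\ p^2\sqrt\Gamma\}$.
\end{claim}

In particular, $F(\ell)=m$ for $\ell\le\sqrt n$, and $Q(\ell)\le2F(\ell)$ for $\ell\le n$.

\section{Truncated Effective Resistances}\label{sec:trunc}
In this section we prove Lemma~\ref{lem:key}. Fix $G\in\cG(n,m,d)$ and $q\ge2$.

\begin{definition}\label{def:trunc}
For $s\neq t$, an \emph{$(s,t)$-excursion} is a simple random walk from $s$ with the following stopping rule. A step is \emph{fresh} if its arc has not been used before in this excursion. During each fresh step the walk is killed with probability $1/q$, independently. The excursion \emph{fails} when it is killed or arrives at $t$, and \emph{succeeds} when it arrives back at $s$. If $\beta$ is the failure probability, let $g_q(s,t)=1/(d(s)\beta)$. Let $g_q(s,s)=0$.
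\end{definition}

We write $g$ for $g_q$. The \emph{cost} $X$ of an excursion is its number of fresh steps. An excursion can be simulated with $O(X)$ queries. Since each fresh step kills with probability $1/q$,
\begin{equation}\label{eq:cost}
\E X=q\Pr[\text{killed}]\le q\beta .
\end{equation}

\begin{lemma}\label{lem:test}
Let $s\ne t$. For every nonzero $\phi\in\mathbb R^V$ with $\phi(t)=0$,
\[
\frac{\phi(s)^2}{\cE(\phi)+\frac2q\sum_vd(v)\phi(v)^2}\ \le\ g(s,t)\ \le\ R(s,t).
\]
In particular, $1/g(s,t)\le1/R(s,t)+4m/q$.
\end{lemma}
\begin{proof}
Killing only increases the failure probability, so $g\le R$ by Property 3 of Lemma~\ref{lem:facts}. The failure probability increases further if every step may kill. That process is the random walk in the network obtained by joining each $v\ne t$ to $t$ by an extra edge of conductance $d(v)/(q-1)\le2d(v)/q$. The weighted degree of $s$ there is at least $d(s)$. Hence $d(s)\beta$ is at most the effective conductance between $s$ and $t$ in this network, and Property 2 gives the lower bound. For the last statement, take the minimizer in Property 2 for $G$, whose values lie in $[0,1]$.
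\end{proof}

All other test functions come from one potential. Choose two vertices at resistance $\rho$, and let $f:V\to[0,\rho]$ be the potential of the unit current between them. Define the \emph{window}
\[
W_x(s)=\{v:|f(v)-f(s)|<x\}.
\]
Call $s$ \emph{thin} if $\vol(W_x(s))\le32mx/\rho$ for all $x\ge1$. These notions are used only in the analysis.

\begin{lemma}\label{lem:potential}
The potential $f$ has the following properties.
\begin{enumerate}
\item Every interval $[z,z+1)$ with $0\le z\le\rho$ contains a value of $f$.
\item $\cE(\psi\circ f)\le\int\psi'(z)^2\,dz$ for every continuous piecewise linear $\psi:\mathbb R\to\mathbb R$.
\item If $x>0$ and $W_x(s)\ne V$, then $R(s,V\setminus W_x(s))\ge x/2$.
\item There is a set of at least $\rho/2$ thin vertices on which $\lfloor f\rfloor$ is injective.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z\in(0,\rho)$ not be a value of $f$. The edges that cross level $z$ carry total current $1$, that is,
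\begin{equation}\label{eq:level}
\sum_{uv\in E:\ f(u)<z<f(v)}(f(v)-f(u))=1 .
\end{equation}
So $f$ changes by at most $1$ along each edge. Following a path from potential $0$ to potential $\rho$ gives Property 1.

For an edge with $f(u)<f(v)$, the Cauchy--Schwarz inequality gives
\[
\big(\psi(f(v))-\psi(f(u))\big)^2\le(f(v)-f(u))\int_{f(u)}^{f(v)}\psi'(z)^2\,dz .
\]
Summing over the edges and using \eqref{eq:level} proves Property 2. For Property 3, apply this to $\psi(z)=\max\{0,1-|z-f(s)|/x\}$. The function $\psi\circ f$ equals $1$ at $s$, vanishes outside $W_x(s)$, and has energy at most $2/x$.

For Property 4, pick $s_i$ with $f(s_i)\in[i,i+1)$ for $i=0,\dots,\lfloor\rho\rfloor$. Each $s_i$ that is not thin has a radius $x_i\ge1$ with $\vol(W_{x_i}(s_i))>32mx_i/\rho$. Among the intervals $(f(s_i)-x_i,f(s_i)+x_i)$, select a disjoint subfamily greedily, longest first. The selected intervals, dilated by a factor $3$, cover all the others. Their radii sum to at most $\rho/16$, because $\vol(V)\le2m$. A dilated interval of length $6x$ contains at most $6x+2\le8x$ of the values $f(s_i)$. So at most $\rho/2$ of the more than $\rho$ vertices $s_i$ are not thin.
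\end{proof}

The next two claims turn a large value of $\rho$ into many large truncated resistances. The first uses that $G$ is simple. The second uses that only fresh steps can kill. Both are proved in Section~\ref{sec:trunc_claims}.

\begin{claim}\label{clm:tents}
Let $0<p\le P$ and $1\le P\le\rho/16$, and put $D=\min\{d,\sqrt{mP/\rho}\}$. For every $t$,
\[
\sum_s\min\{g(s,t),p\}=\Omega\Big(\rho\cdot\min\Big\{p,\frac q{PD}\Big\}\Big).
\]
\end{claim}

\begin{claim}\label{clm:thin}
Let $1\le p\le\rho/16$. For every $t$,
\[
\sum_s\min\{g(s,t),p\}=\Omega\Big(\rho\cdot\min\Big\{p,\frac{q\rho}{m\log n}\Big\}\Big).
\]
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Write $Q=Q(\ell)\ge1$ and $p=n/\ell$. The first inequality follows from $g\le R$ and \eqref{eq:trivial}. For the second, we distinguish cases according to $\rho$.

If $\rho\le16\ell n/m$, we use $\Rav\le\rho$. If $\rho\le16\ell Q/m$, Lemma~\ref{lem:test} gives
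\[
g(s,t)\ge\frac{R(s,t)}{1+4m\rho/q}\ge\frac{R(s,t)}{65\ell}.
\]
The last quantity is at most $p$, so $T\ge\Rav/(65\ell)$.

Now assume $\rho>16\ell\max\{n,Q\}/m$. It is enough to prove that
\begin{equation}\label{eq:goal}
\sum_s\min\{g(s,t),p\}=\Omega(\rho p)\quad\text{for every }t,
\end{equation}
since then $T=\Omega(\rho p/n)=\Omega(\Rav/\ell)$.

Suppose first that $\ell\le n$, and use the notation of Claim~\ref{clm:F}. Our assumption gives $\rho\ge16k_0p\ge16p$, and hence $mp/\rho\le\Gamma$. If $F=p^2\min\{d,\sqrt\Gamma\}$, apply Claim~\ref{clm:tents} with $P=p$. There $q\ge F\ge p^2D$, so \eqref{eq:goal} follows. Otherwise $F=\Gamma$. Then $q\ge(mp/\rho)\log n$, and Claim~\ref{clm:thin} gives \eqref{eq:goal}.

Suppose next that $\ell>n$. Since $Q\ge m/\ell$, we have $\rho\ge16$, and Claim~\ref{clm:tents} applies with $P=1$. There $D\le\sqrt{m/\rho}\le m/\sqrt{\ell n}$. So $q/D\ge\sqrt{n/\ell}\ge p$, and \eqref{eq:goal} follows again.
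\end{proof}

\subsection{Proofs of Claim~\ref{clm:tents} and Claim~\ref{clm:thin}}\label{sec:trunc_claims}

\begin{proof}[Proof of Claim~\ref{clm:tents}]
Let $\theta=\min\{p,q/(PD)\}$. Take $k=\lfloor\rho/(4P)\rfloor$ disjoint open intervals of length $4P$ in $[0,\rho]$. Then $k\ge4$ and $k\ge\rho/(8P)$. For at least half of the intervals, the preimage under $f$ has volume at most $4m/k\le32mP/\rho$. At most one preimage contains $t$. So at least $k/4$ intervals have a preimage that obeys this volume bound and avoids $t$.

Fix such an interval, with center $z$ and preimage $W$. Let $\phi(v)=\max\{0,1-|f(v)-z|/(2P)\}$. This function is supported on $W$, and by Lemma~\ref{lem:potential},
\[
\cE(\phi)\le1/P,\qquad\|\phi\|^2\ge\lfloor2P\rfloor/4\ge P/4 .
\]
Since $G$ is simple, the adjacency matrix of $G[W]$ has Frobenius norm at most $\sqrt{\vol(W)}$. Therefore
\[
\sum_vd(v)\phi(v)^2=\cE(\phi)+\phi^\top A_G\phi\le\cE(\phi)+\sqrt{\vol(W)}\,\|\phi\|^2 .
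\]
The left side is also at most $d\|\phi\|^2$, so it is at most $\cE(\phi)+6D\|\phi\|^2$. Using $q\ge2$, we get
\[
\cE(\phi)+\frac2q\sum_vd(v)\phi(v)^2\le\frac2P+\frac{12D}q\|\phi\|^2\le\Big(\frac8{P^2}+\frac{12D}q\Big)\|\phi\|^2\le\frac{20\|\phi\|^2}{P\theta}.
\]
By Lemma~\ref{lem:test}, each $s\in W$ has $g(s,t)\ge P\theta\,\phi(s)^2/(20\|\phi\|^2)$. This lower bound is at most $\theta/5\le p$, so it also bounds $\min\{g(s,t),p\}$ from below. Its sum over $W$ is $P\theta/20$. The chosen intervals together contribute at least $\rho\theta/640$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:thin}]
Of the thin vertices given by Property 4 of Lemma~\ref{lem:potential}, at most $2p+2\le\rho/4$ lie in $W_p(t)$. Let $s$ be one of the others, so that $t\notin W_p(s)$.

Generate an $(s,t)$-excursion as follows. Run an ordinary walk from $s$ until its first return, and mark each arc as killing with probability $1/q$, independently. If the excursion fails, then the ordinary walk leaves $W_p(s)$, or it uses a marked arc whose tail is in $W_p(s)$. By Lemma~\ref{lem:facts} and Property 3 of Lemma~\ref{lem:potential}, the walk leaves $W_x(s)$ with probability at most $2/(xd(s))$. So it uses a given arc with tail outside $W_x(s)$ with at most this probability. It uses any given arc with probability at most $1/d(s)$. Grouping the arcs by the potential of their tails gives
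\[
\frac1{g(s,t)}=d(s)\beta\le\frac2p+\frac1q\Big(\vol(W_1(s))+\sum_{i\ge0:\,2^i<p}\frac2{2^i}\vol(W_{2^{i+1}}(s))\Big)\le\frac2p+\frac{160\,m\log n}{q\rho}.
\]
This holds for at least $\rho/4$ vertices $s$.
\end{proof}

\section{Lower Bound from a Chain of Expanders}\label{sec:lower}
In this section we prove Theorem~\ref{thm:lower}. The idea is easiest to see at degree $3$. Join two expanders by a path of length $p$. The average resistance is $\Omega(p)$. One hidden switch between the expanders lowers it to $O(1+p^2/n)$, where the second term comes from the vertices of the path itself. For $p=\sqrt n$ the gap is $\Omega(\sqrt n)$.

For a larger gap we use $k$ paths in series, separated by further expanders, and hide switches from each expander to the first one (Figure~\ref{fig:chain}). The average resistance then drops from $\Omega(kp)$ to $O(kp^2/n)$, provided that the expanders contribute no more than the paths. A middle expander needs many edges to hide its switches, and few vertices to contribute little. We therefore make it as dense as the degree bound and simplicity allow.

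\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.85]
\node[draw,circle,minimum size=1.8cm] (h0) at (0,0) {$H_0$};
\node[draw,circle,fill=black!12,minimum size=0.9cm] (h1) at (3.2,0) {$H_1$};
\node[draw,circle,fill=black!12,minimum size=0.9cm] (h2) at (5.8,0) {$H_2$};
\node (dots) at (7.6,0) {$\cdots$};
\node[draw,circle,fill=black!12,minimum size=0.9cm] (hk) at (9.4,0) {$H_k$};
\node[draw,circle,minimum size=1.8cm] (hl) at (12.6,0) {$H_{k+1}$};
\draw[thick] (h0) -- node[below] {$p$} (h1) -- node[below] {$p$} (h2) -- (dots) -- (hk) -- node[below] {$p$} (hl);
\draw[dashed,blue] (h0) to[bend left=25] (h1);
\draw[dashed,blue] (h0) to[bend left=30] (h2);
\draw[dashed,blue] (h0) to[bend left=33] (hk);
\draw[dashed,blue] (h0) to[bend left=36] (hl);
\end{tikzpicture}
\caption{The graph $G$ consists of expanders joined by paths of length about $p$. Each graph $G_j$ also has hidden switches (dashed).}\label{fig:chain}
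\end{figure}

Let $G^\circ$ be a graph on $[n]$ with fixed adjacency lists, not necessarily connected. A nonempty family of graphs on $[n]$, with adjacency lists, is \emph{$J$-hidden} if every degree or neighbor query is answered differently from $G^\circ$ by at most a $1/J$ fraction of its members. The following standard lemma is proved in Appendix~\ref{sec:supp}.

\begin{lemma}\label{lem:hidden}
Let $\mathcal A,\mathcal B\subseteq\cG(n,m,d)$ be $J$-hidden with respect to the same $G^\circ$. Suppose that $\Rav(G)>\ell\,\Rav(G')$ for all $G\in\mathcal A$ and $G'\in\mathcal B$. Then $\ell$-approximation with probability $0.6$ needs at least $J/10$ queries.
\end{lemma}

The expanders we use are described in the next claim, which is proved in Section~\ref{sec:lower_claims}.

\begin{claim}\label{clm:block}
For all integers $w\ge1$ and $b\ge40w$ there is a simple graph on $b$ vertices, called a \emph{block of width $w$}, with the following properties.
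\begin{enumerate}
\item It has degree at most $3w$, at most $5bw/4$ edges, and two \emph{ports}, which are vertices of degree $2w$.
\item It has at least $b/40$ edge-disjoint matchings of size $w$, whose edges are called \emph{free}. After all free edges are deleted, every effective resistance is $O(1/w)$.
\item It has an independent set of at least $b/40$ \emph{spare} vertices of degree $2w$. Each spare vertex $z$ comes with a perfect matching $M_z$ of its neighbors. If any set of spare vertices is deleted and their matchings are added, the graph stays simple and connected.
\end{enumerate}
\end{claim}

Set $\kappa=10^{-4}$ and $w_0=\lceil\kappa m/n\rceil$. Since $m\ge3n/2$, we have $w_0\le2m/(3n)\le d/3$. So blocks of width $w_0$ with at most $n$ vertices in total have at most $5m/6$ edges. Also $40w_0\le n/3$ for large $n$.

\begin{lemma}\label{lem:chain}
There are constants $c_1,c_2\in(0,1)$ such that for large $n$ and $\sqrt n\le\ell\le c_1n$, a $(c_2\ell)$-approximation on $\cG(n,m,d)$ with probability $0.6$ needs $\Omega(F(\ell))$ queries.
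\end{lemma}

\begin{proof}
Let $F,p,k_0,\Gamma$ be as in Claim~\ref{clm:F}, and let $D=\min\{d,\sqrt\Gamma\}$. That claim gives
\begin{equation}\label{eq:params}
D\ge m/n,\qquad p^2\le F\le\Gamma,\qquad F\le p^2D .
\end{equation}
By choosing $c_1$ small we may assume that $p$, and hence $F$ and $\Gamma$, exceed any given constant. Put
\[
k=\lceil k_0\rceil,\qquad w=\lceil\kappa D\rceil,\qquad b=\Big\lfloor\frac{\kappa\Gamma}{20w}\Big\rfloor .
\]
Then $w_0\le w\le d/3$. Either $w=1$ or $w\le2\kappa\sqrt\Gamma$. In both cases $\kappa\Gamma\ge800w^2$, so $b\ge40w$. From $k\le2k_0$, \eqref{eq:params} and $k_0\le n/p^2$ we get
\begin{equation}\label{eq:sizes}
kbw\le\kappa m/10,\qquad kb\le n/10,\qquad(k+1)\lceil p\rceil\le6k_0p\le n/10 .
\end{equation}
We construct $G$ as follows.
\begin{enumerate}
\item Take blocks $H_1,\dots,H_k$ of width $w$ with $b$ vertices each, and blocks $H_0,H_{k+1}$ of width $w_0$.
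\item For $0\le i\le k$, join a port of $H_i$ to a port of $H_{i+1}$ by a new path with $\lceil p\rceil$ edges. Use each port at most once.
\item Divide the remaining vertices of $[n]$ as evenly as possible between $H_0$ and $H_{k+1}$, with $H_0$ the larger. By \eqref{eq:sizes}, each gets at least $n/3$.
\end{enumerate}
The degrees are at most $3w\le d$, and there are at most $5m/6+\kappa m/8+n/10\le m$ edges. So $G\in\cG(n,m,d)$. Every path edge is a bridge that separates $H_0$ from $H_{k+1}$. Hence
\begin{equation}\label{eq:high}
\Rav(G)\ge\tfrac29\,kp .
\end{equation}

Let $b_i$ and $w_i$ be the size and the width of $H_i$. Then $b_iw_i\ge\kappa F/40$ for every $i$. Put
\[
J=\Big\lfloor\frac{\kappa F}{16000}\Big\rfloor=\Omega(F),\qquad a_i=\min\Big\{w_i,\Big\lfloor\frac{b_iw_i}{400J}\Big\rfloor\Big\}\ge1\quad(1\le i\le k+1).
\]
We construct graphs $G_1,\dots,G_J$ from $G$.
\begin{enumerate}
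\item Cut each free matching of $H_i$, for $i\ge1$, into $\lfloor w_i/a_i\rfloor\ge w_i/(2a_i)$ pieces of size $a_i$, ignoring leftover edges. This gives at least $b_iw_i/(80a_i)\ge J$ pieces. Call $J$ of them $E_{i,1},\dots,E_{i,J}$.
\item Give each edge of each $E_{i,j}$ its own \emph{partner} among the free edges of $H_0$. There are enough of these: by \eqref{eq:sizes} and $b_0w_0\ge\kappa m/3$, the number needed is at most $\sum_{i\ge1}b_iw_i/400\le b_0w_0/200$.
\item To form $G_j$, take every edge $uv\in\bigcup_iE_{i,j}$ with its partner $u'v'$, and replace the two edges by $uu'$ and $vv'$. The new edges take the old positions in the adjacency lists.
\end{enumerate}
The new edges of $G_j$ have distinct endpoints outside $H_0$, and $G$ has no edge between two blocks. So $G_j$ is simple. It has the same degrees as $G$, and it is connected because only free edges were removed. Each list entry changes in at most one $G_j$. Thus $\{G\}$ and $\{G_1,\dots,G_J\}$ are $J$-hidden subfamilies of $\cG(n,m,d)$, with $G^\circ=G$. We prove the following bound in Section~\ref{sec:lower_claims}.

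\begin{claim}\label{clm:low}
$\Rav(G_j)=O(kp^2/n)$ for every $j$.
\end{claim}

Together with \eqref{eq:high}, this gives $\Rav(G)/\Rav(G_j)=\Omega(n/p)=\Omega(\ell)$. Lemma~\ref{lem:hidden} completes the proof.
\end{proof}

For larger ratios we hide the path as well. This gives the next lemma, proved in Appendix~\ref{sec:large}.

\begin{lemma}\label{lem:large}
There is a constant $c\in(0,1)$ such that for large $n$ and $1\le\ell\le cm$, an $\ell$-approximation on $\cG(n,m,d)$ with probability $0.6$ needs $\Omega(\min\{n,m/\ell\})$ queries.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell'=\max\{\sqrt n,\ell/c_2\}$. If $\ell'\le c_1n$, Lemma~\ref{lem:chain} applied to $\ell'$ gives the bound $\Omega(F(\ell'))=\Omega(F(\ell))=\Omega(Q(\ell))$. Otherwise $\ell\ge c_1c_2n$, since $n$ is large. Then $F(\ell)\le n^2m/\ell^3=O(m/\ell)$ and $m/\ell=O(n)$, so Lemma~\ref{lem:large} gives $\Omega(Q(\ell))$.
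\end{proof}

\subsection{Proofs of Claim~\ref{clm:block} and Claim~\ref{clm:low}}\label{sec:lower_claims}

\begin{proof}[Proof of Claim~\ref{clm:block}]
For every even $y\ge4$ there is a simple cubic graph $Y$ on $y$ vertices with $\lambda_2(L_Y)=\Omega(1)$. Indeed, a random one has $\lambda_2(L_Y)\ge3-2\sqrt2-o(1)$ with probability $1-o(1)$ \cite{Friedman08}, and for bounded $y$ any connected one will do. All resistances in $Y$ are at most $2/\lambda_2(L_Y)=O(1)$.

Let $\tau=\lfloor b/w\rfloor\ge40$ and $y=2\lfloor\tau/20\rfloor$. Then $10y\le\tau\le10y+19$ and $y\ge b/(40w)$. Subdivide each edge of $Y$ by six vertices $x_1,\dots,x_6$, in this order. On one edge, insert $\tau-10y$ more vertices after $x_6$. The resulting graph $Y'$ has $\tau$ vertices, and all its resistances are $O(1)$. Next add the chord $x_1x_3$ on every subdivided edge. Replace each vertex by a \emph{cloud} of $w$ independent vertices, and each edge by a complete bipartite graph. One cloud of type $x_5$ also receives the remaining $b-\tau w<w$ vertices.

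All degrees are at most $3w$, and the clouds of types $x_2$ and $x_5$ have degree $2w$. Take the ports from two clouds of type $x_2$. The number of edges is at most $(\tau+2y)w^2+2w^2\le5bw/4$. This proves Property 1.

The free edges are those that come from chords. Each of the $3y/2$ chords gives $w$ disjoint matchings of size $w$. To send a unit flow from $u$ to $v$ without free edges, first spread it evenly from $u$ over a cloud adjacent in $Y'$. Then follow an optimal unit flow of $Y'$ to a cloud adjacent to that of $v$, splitting it evenly over each complete bipartite graph. Finally, collect it at $v$. The three parts have energies at most $1/w$, $O(1/w^2)$ and $1/w$. Their sum has energy $O(1/w)$, which proves Property 2.

In each cloud of type $x_5$, declare $w$ vertices spare. Assign to them $w$ disjoint perfect matchings between the neighboring clouds $x_4$ and $x_6$. These clouds are not adjacent, so no parallel edges arise. Whenever a spare vertex is deleted, its matching joins the two clouds, so the graph stays connected. This proves Property 3.
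\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:low}]
Fix $o\in H_0$, and let $v\in H_i$ with $i\ge1$. Choose $a_i$ of the new edges $uu'$ between $H_i$ and $H_0$. For each of them, route a unit flow from $v$ to $u$ on non-free edges of $H_i$, then across $uu'$, and then to $o$ on non-free edges of $H_0$. Average these flows. By convexity of the energy and Claim~\ref{clm:block},
\begin{equation}\label{eq:route}
R_{G_j}(v,o)=O\Big(\frac1{w_i}+\frac1{a_i}+\frac1{w_0}\Big).
\end{equation}
By the definition of $a_i$, this is $O(n/m+F/(b_iw_i))$, and in particular $O(1)$. A vertex of $H_0$ is at resistance $O(n/m)$ from $o$. Each of the $O(kp)$ path vertices is within distance $\lceil p\rceil$ of a block, so it is at resistance $O(p)$ from $o$. Therefore
\[
\sum_vR_{G_j}(v,o)=O\Big(\frac{n^2}m+\sum_{i=1}^{k+1}\frac F{w_i}+kp^2\Big)=O\Big(\frac{n^2}m+\frac{nF}m+\frac{kF}D+kp^2\Big).
\]
The first two terms are at most $k_0p^2$ by the definition of $k_0$. The third is at most $kp^2$ by \eqref{eq:params}. The triangle inequality now gives $\Rav(G_j)\le\frac2n\sum_vR_{G_j}(v,o)=O(kp^2/n)$.
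\end{proof}

\section{Approximation Algorithm for General Graphs}\label{sec:alg}
We now prove Theorem~\ref{thm:upper}. Let $\sqrt n\le\ell\le m$ and $p=n/\ell$. By Lemma~\ref{lem:key}, it suffices to estimate $T+n/m$ within a constant factor.

The mean $T$ may be carried by rare pairs $(s,t)$, so we cannot spend $q$ queries on every sample. However, by \eqref{eq:cost}, a pair with large $g(s,t)$ has cheap excursions. We therefore abandon a sample as soon as its excursions become expensive. Call $x$ a \emph{scale} if $x=2^in/m\le p$ for an integer $i\ge0$. There are $O(\log n)$ scales.

\begin{algorithm}[ht]
\caption{Estimating $T+n/m$}\label{alg:main}
\begin{algorithmic}[1]
\Function{Test}{$x$}
\State Draw $s,t\in V$ independently and uniformly, and reject if $s=t$
\State $\Lambda\gets4q/(d(s)x)$
\For{$j=1,\dots,\lfloor d(s)x\rfloor$}
\State Run a new $(s,t)$-excursion
\State Reject as soon as it fails, or the total cost of excursions $1,\dots,j$ exceeds $j\Lambda$
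\EndFor
\State Accept
\EndFunction
\Function{Estimate}{$q,p$}
\For{each scale $a$, in decreasing order}\Comment{stage $a$}
\State For every scale $x\ge a$, run \textsc{Test}$(x)$ independently $x/a$ times
\State \textbf{if} some test accepts \textbf{then return} $a$
\EndFor
\State \Return $n/m$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{claim}\label{clm:test}
Let $\pi_x$ be the probability that \textsc{Test}$(x)$ accepts. For every scale $a$,
\[
\frac3{32}(T-2a)\le\sum_{x\ge a}x\pi_x\le2T .
\]
Moreover, \textsc{Test}$(x)$ makes $O(1+qT/x)$ queries in expectation.
\end{claim}
\begin{proof}
Fix $s\ne t$, and write $g=g(s,t)$ and $z=\min\{g,p\}$. We prove the statements conditionally on $(s,t)$, with $z$ in place of $T$, and then average. Pairs with $s=t$ have $z=0$ and satisfy them trivially. Consider an infinite sequence of independent excursions with costs $X_1,X_2,\dots$. Let $N$ be the index of the first failure, so that $\E N=1/\beta=d(s)g$.

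Acceptance requires $N\ge\lfloor d(s)x\rfloor+1>d(s)x$. The scales below $N/d(s)$ sum to at most $2\min\{N/d(s),p\}$, which has expectation at most $2z$. This is the upper bound.

Suppose that $g\ge2x$, that is, $\beta\le1/(2d(s)x)$. Then one of the first $\lfloor d(s)x\rfloor$ excursions fails with probability at most $1/2$. By \eqref{eq:cost}, $\E X_1\le\Lambda/8$. The averages $(X_1+\dots+X_j)/j$ form a nonnegative backward martingale, so Doob's maximal inequality gives
\[
\Pr[\exists j:\ X_1+\dots+X_j>j\Lambda]\le\E X_1/\Lambda\le1/8 .
\]
Thus the test accepts with probability at least $3/8$. If $z\ge2a$, then the largest scale $x\le z/2$ satisfies $x\ge a$ and $x>z/4$, and it contributes at least $3z/32$. If $z<2a$, the lower bound is trivial.

Finally, the test makes at most $1+\Lambda\min\{N,d(s)x\}$ fresh steps. The expectation of this number is at most $1+4q\min\{g,x\}/x\le1+4qz/x$.
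\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Run Algorithm~\ref{alg:main} with $q=Q(\ell)\log n$. The expected number of accepting tests in stage $a$ is $\sum_{x\ge a}x\pi_x/a\le2T/a$. So the probability that a test accepts in some stage $a>100T$ is at most $0.04$.

If $T\ge40n/m$, let $a^*$ be the largest scale that is at most $T/40$. By Claim~\ref{clm:test}, stage $a^*$ has more than $3.5$ accepting tests in expectation. The tests are independent, so all of them reject with probability at most $e^{-3.5}<0.04$. If $T<40n/m$, let $a^*=n/m$, which is the last stage. Since $T\le p$, in both cases $a^*\ge\max\{n/m,T/80\}$.

The expected number of queries in the stages $a\ge a^*$ is at most
\[
\sum_{a\ge a^*}\sum_{x\ge a}\frac xa\cdot O\Big(1+\frac{qT}x\Big)=O\Big(\frac{p+qT\log n}{a^*}\Big)=O\Big(\frac m\ell+q\log n\Big).
\]
We abort after $100$ times this bound. With probability at least $0.9$, the output then lies between $\max\{n/m,T/80\}$ and $\max\{n/m,100T\}$. By Lemma~\ref{lem:key}, multiplying it by $n^2$ and a small constant gives a $(C\ell)$-approximation of $R_{tot}$, for an absolute constant $C\ge1$.

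To obtain ratio $\ell\ge C\sqrt n$, we run this algorithm with $\ell/C$. This changes $Q$ by a constant factor. If $\ell<C\sqrt n$, then $Q(\ell)=\Omega(m)$ and we read the whole graph.

For the running time, declare every step fresh and take $q=2(m/\ell+n^2d/\ell^2)\ge2Q(\ell)$. Inequality \eqref{eq:cost}, Lemma~\ref{lem:test} and Claim~\ref{clm:tents} remain valid. Since $q\ge p^2d$, Claim~\ref{clm:tents} now gives \eqref{eq:goal} for all $\ell\le n$. So the proof of Lemma~\ref{lem:key} goes through without Claim~\ref{clm:thin} and without the factor $\log n$. The analysis above is unchanged, and it now bounds the total number of steps by $O(q\log n)$.
\end{proof}

\appendix

\section{Lower Bound for Very Large Ratios}\label{sec:large}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Let $G^\circ$ be the disjoint union of blocks $H_0$ and $H_1$ of width $w_0$, with $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ vertices. It has at most $5m/6$ edges. Each block has at least $n/100$ free matchings and at least $n/100$ spare vertices.

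For $1\le j\le n/100$, pair the edges of the $j$-th free matchings of the two blocks, and switch them as in Section~\ref{sec:lower}. This gives an $\Omega(n)$-hidden family $\mathcal B\subseteq\cG(n,m,d)$. The flow used for \eqref{eq:route} shows that all resistances in these graphs are $O(1/w_0)$. So they have $\Rav\le C'n/m$ for a constant $C'$.

Let $L=\lceil5C'\ell n/m\rceil$. If $c$ is small and $n$ is large, then $L+1\le n/100$. Hence
\[
J=\Big\lfloor\frac n{100(L+1)}\Big\rfloor=\Omega(\min\{n,m/\ell\}).
\]
Choose $J$ disjoint groups, each consisting of spare vertices $z_0,\dots,z_L$ of $H_0$ and one spare vertex $z_{L+1}$ of $H_1$. Each group defines a graph as follows.
\begin{enumerate}
\item For $1\le i\le L$, remove the edges at $z_i$ and add $M_{z_i}$. In the list of each neighbor of $z_i$, its partner in $M_{z_i}$ takes the position of $z_i$.
\item Add the path $z_0z_1\cdots z_{L+1}$.
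\end{enumerate}
By Claim~\ref{clm:block}, this graph is simple and connected, and has degree at most $3w_0\le d$. It has at most one more edge than $G^\circ$. So it lies in $\cG(n,m,d)$.

An answer changes only for a query at a vertex of the group, or for a list entry that points to one. The groups are disjoint and spare vertices are pairwise non-adjacent. So these graphs form a $J$-hidden family $\mathcal A$. In each of them, $L+1$ bridges separate two sets of at least $n/3$ vertices. Thus $\Rav\ge\frac29(L+1)>\ell\cdot C'n/m$, and Lemma~\ref{lem:hidden} applies.
\end{proof}

\section{Approximation Algorithm for Sparse Graphs}\label{sec:sparse}
We prove Theorem~\ref{thm:sparse}. In this section $m\le Kn$, and constants may depend on $K$. To avoid logarithmic losses, we replace the random walk by a deterministic test that every thin vertex passes at every radius.

For a vertex $s$ and $0<M\le n/2$, place mass $M$ on $s$. While some vertex $v$ holds mass at least $2d(v)$, \emph{fire} the smallest such $v$, which sends one unit to each of its neighbors. Let $u(v)$ be the number of times that $v$ fires, and let $\sigma_M(s)=u(s)/M$. Write $r(s)=\frac1n\sum_tR(s,t)$.

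\begin{claim}\label{clm:fire}
The process terminates, and $\sigma_M(s)$ can be computed with $O(1+M)$ queries. Moreover:
\begin{enumerate}
\item $\sigma_M(s)\le2r(s)$.
\item If $s$ is thin, $x\ge1$ and $M\ge128mx/\rho$, then $\sigma_M(s)\ge x/4$.
\end{enumerate}
\end{claim}
\begin{proof}
A vertex $v$ that has fired keeps mass at least $d(v)$. So the set $U$ of vertices that fire has $|U|\le\vol(U)\le M\le n/2$. If a vertex fired infinitely often, then so would its neighbors, and hence all vertices. Thus the process terminates. It needs only the lists of the vertices in $U$ and the degrees of the vertices that hold mass. The final mass is $\nu=M\one_s-L_Gu$, and $0\le\nu(v)<2d(v)$ for all $v$.

Let $t\notin U$, and let $h\ge0$ be the potential of the unit current from $s$ to $t$, with $h(t)=0$. (If $t=s$, take $h=0$.) Then
\[
u(s)=u^\top L_Gh=h^\top(M\one_s-\nu)\le MR(s,t).
\]
Averaging over the at least $n/2$ vertices $t\notin U$ proves Property 1.

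For Property 2, let $W=W_x(s)$. Then $\vol(W)\le M/4$, and in particular $W\ne V$. Let $h$ be the potential of the unit current from $s$ to $V\setminus W$, equal to zero outside $W$. Then $L_Gh$ equals $\one_s$ on $W$ and is nonpositive elsewhere. Since $u\ge0$,
\[
u(s)\ge u^\top L_Gh=h^\top(M\one_s-\nu)\ge h(s)\big(M-2\vol(W)\big)\ge Mh(s)/2 .
\]
Lemma~\ref{lem:potential} gives $h(s)\ge x/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By Claim~\ref{clm:F}, $Q(\ell)\ge\min\{n,n^2/\ell^2\}$ for $\ell\le n$. So the lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, it suffices as before to achieve ratio $O(\ell)$. If $\ell^2<3072m$, we read the whole graph, which takes $O(\min\{n,n^2/\ell^2\})$ queries. Otherwise, let $\tau$ be the power of two in $[6n/\ell,12n/\ell)$.

The algorithm has stages $a=\tau,\tau/2,\dots,1$. Stage $a$ draws $\tau/a$ uniform vertices, one after another. For each drawn vertex $s$ and for $x=1,2,4,\dots,\tau$ in this order, it checks whether
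\[
\sigma_M(s)\ge x/4,\qquad\text{where }M=\frac{128mx}{a\ell}\le\frac{1536\,mn}{\ell^2}\le\frac n2 ,
\]
and it stops at the first failed check. The \emph{score} of $s$ is the last value of $x$ that passed, or $0$ if none did. As soon as the scores in stage $a$ sum to at least $\tau$, the algorithm returns $a$. If this never happens, it returns $1$.

Since $m/(a\ell)\ge1/12$, a vertex with score $x$ costs $O((1+x)m/(a\ell))$ queries. A stage draws at most $\tau$ vertices, and their scores sum to at most $2\tau$. So the total number of queries is $\sum_aO(\tau m/(a\ell))=O(n^2/\ell^2)$.

By Claim~\ref{clm:fire}, the score of $s$ is at most $8r(s)$, which has mean $8\Rav$. By Markov's inequality, the scores in stage $a$ reach $\tau$ with probability at most $8\Rav/a$. Sum this over $a>400\Rav$. With probability at least $0.96$, the output is at most $\max\{1,400\Rav\}$, which is $O(\Rav)$ by \eqref{eq:trivial}.

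If $\rho<\ell$, the output is at least $1>\Rav/\ell$. Otherwise, let $a^*$ be the power of two in $(\rho/(2\ell),\rho/\ell]$, so that $1\le a^*\le\tau$. By Claim~\ref{clm:fire}, every thin vertex has score $\tau$ in stage $a^*$. By Lemma~\ref{lem:potential}, the $\tau/a^*$ draws of this stage miss all thin vertices with probability at most
\[
\exp\Big(-\frac\rho{2n}\cdot\frac\tau{a^*}\Big)\le e^{-3}<0.05 .
\]
Hence, with probability at least $0.9$, the output lies between $\Rav/(2\ell)$ and $O(\Rav)$. Multiplying it by $n^2$ and a small constant gives an $O(\ell)$-approximation of $R_{tot}$.
\end{proof}

\section{Supplemental Proofs}\label{sec:supp}

\begin{proof}[Proof of Claim~\ref{clm:F}]
Each of the six terms of $F$ is at least $mn/\ell^2$, because $\sqrt n\le\ell\le n$ and $n\le m\le nd\le n^2$. This gives $F\ge mn/\ell^2=mp^2/n$, and so $k_0\ge1$. The upper bounds on $k_0$ follow from $\max\{n,F\}\le np^2$ and $\max\{n,F\}\le m$.

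Next, note that
\[
\Gamma=\min\Big\{\frac{m^2}{\ell^2},\ \frac{m^2n}{\ell^2F}\Big\}.
\]
Therefore the inequality $F\le\Gamma$ is equivalent to the pair $F\le m^2/\ell^2$ and $F\le m\sqrt n/\ell$. Likewise, $F\le p^2\sqrt\Gamma$ is equivalent to the pair $F\le n^2m/\ell^3$ and $F\le n^{5/3}m^{2/3}/\ell^2$. In both cases, the inequality is tight if a member of its pair is tight. Also $p^2d=n^2d/\ell^2$. All five inequalities hold by \eqref{eq:Q}. One of them is tight, since the remaining term $m$ is at least $m\sqrt n/\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
Suppose that an algorithm makes at most $q$ queries. Its vertex samples can be treated as part of its random string, because all graphs have vertex set $[n]$. Run it with the same random string on a uniform $G\in\mathcal A$, on a uniform $G'\in\mathcal B$, and on $G^\circ$, where we stop it before it makes more than $q$ queries.

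Given the random string, the queries made on $G^\circ$ are fixed. With probability at least $1-2q/J$, both $G$ and $G'$ answer all of them as $G^\circ$ does, and then the outputs on $G$ and $G'$ agree. On the other hand, both outputs are correct with probability at least $0.2$, and correct outputs differ. So $2q/J\ge0.2$.
\end{proof}

\end{document}
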